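# When Bethe Approximations Cannot be Computed

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bethe approximation is used because exact inference and learning are intractable, but evaluating it is itself a nonconvex problem. We determine when this problem can be solved. Fix a finite set of positive pairwise interactions and a degree bound $\Delta\ge3$, and leave the singleton parameters free. The Bethe log partition function has a fully polynomial approximation scheme if the interactions are attractive or if $(\Delta-1)\tau\le1$, where $\tau$ is an explicit function of the largest odds ratio. In every other case it is NP-hard to approximate within a constant per variable, and it is coNP-hard to decide whether given marginals are Bethe learnable. Maximizing the Bethe likelihood becomes NP-hard at the same threshold. This holds even for attractive binary data on which exact maximum likelihood takes polynomial time.

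&nbsp;

A standard way to fit a graphical model is to replace its log partition function by the Bethe approximation, the variational principle behind belief propagation (BP) [28]. Heinemann and Globerson [5], and independently Pitkow, Ahmadian and Miller [17], showed that this can fail. Some empirical marginals are not returned by Bethe inference under any parameters. The marginals that can be returned are called *Bethe learnable*.

Two basic questions were left open in [5]. The first is to characterize the learnable marginals, for which only inner and outer bounds were given. The second is whether the Bethe approximation, and with it the Bethe likelihood, can be optimized efficiently. The problem was believed to be hard, but no proof was available. Algorithms are known for weak interactions [8, 14] and for attractive binary models [26], and one would like to know what else is possible.

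We answer the second question for all finite families of positive pairwise interactions, and show that the first has no efficient answer. Our main results are:

- For every such family and every degree bound, Bethe inference is tractable if the family is weak or attractive, and NP-hard to approximate otherwise. Both conditions are explicit.
- In every hard family, it is NP-hard to tell learnable marginals from marginals that are far from learnable. Thus no efficiently checkable bound on the learnable set is tight, unless P = NP.
- Bethe maximum likelihood has a sharp threshold in the odds ratios of the data. Up to the threshold it has a closed form solution. Beyond it the problem is NP-hard, even for attractive data on which *exact* maximum likelihood is easy.

## 1 Bethe Approximations in Pairwise Models

Let $G=(V,E)$ be a graph with $n$ vertices, each carrying a variable with values in $[q]$. A model is a distribution

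$$p(x;\theta)=\frac1{Z(\theta)}\exp\Big(\sum_{ij\in E}\theta_{ij}(x_i,x_j)+\sum_{i\in V}\theta_i(x_i)\Big).$$

We call the $\theta_i$ *fields* and the matrices $A_{ij}=e^{\theta_{ij}}$ *interactions*. Entropy, mutual information and relative entropy are denoted by $H$, $I$ and $D$. Unmarked norms are Euclidean.

### 1.1 The Bethe Likelihood and Learnable Marginals

Let $\mathcal M_L$ be the polytope of locally consistent vertex and edge marginals. The Bethe approximation of $\log Z(\theta)$ is

$$F(\theta)=\max_{\mu\in\mathcal M_L}F(\mu;\theta),\qquad F(\mu;\theta)=\mu\cdot\theta+\sum_iH(\mu_i)-\sum_{ij}I(\mu_{ij}).$$

The Bethe likelihood of marginals $\bar\mu$ is $\ell_B(\theta;\bar\mu)=\bar\mu\cdot\theta-F(\theta)$. Following [5], $\bar\mu$ is *learnable* if it is the unique maximizer of $F(\cdot\,;\theta)$ for some $\theta$. Such a $\theta$ maximizes $\ell_B$.

A positive $\bar\mu$ is a stationary point for its *canonical parameters* $\theta^c_i=\log\bar\mu_i$ and $\theta^c_{ij}=\log(\bar\mu_{ij}/\bar\mu_i\bar\mu_j)$. The function $F(\cdot\,;\theta)-F(\bar\mu;\theta)$ is the same for all $\theta$ that make $\bar\mu$ stationary. Hence $\bar\mu$ is learnable exactly when it is the unique maximizer for $\theta^c$, as in [5, Lemma 1]. We measure failure by the *defect*

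$$\operatorname{def}(\bar\mu)=F(\theta^c)-F(\bar\mu;\theta^c)\ge0 .$$

### 1.2 Eliminating the Edge Marginals

The strength of a positive matrix $A$ is

$$\tau(A)=\tanh\Big(\frac14\max_{a,b,c,d}\log\frac{A(a,c)A(b,d)}{A(a,d)A(b,c)}\Big).$$

The fractions here are the *odds ratios* of $A$. We use the Birkhoff–Hopf inequality [7]: a stochastic matrix obtained by rescaling the rows and columns of $A$ contracts the seminorm $\max v-\min v$ by the factor $\tau(A)$.

As in [27], we optimize out the edge marginals. For distributions $p,r$ on $[q]$, let $\phi_A(p,r)$ be the maximum of $\mathbb E_\nu\log A-I(\nu)$ over their couplings $\nu$. The optimal coupling is $p_ar_bA(a,b)e^{-u_a-v_b}$ and the value is $p\cdot u+r\cdot v$, where

$$u_a=\log\sum_bA(a,b)r_be^{-v_b},\qquad v_b=\log\sum_aA(a,b)p_ae^{-u_a}.$$

Modulo constants, these equations define a strict contraction, even when $p$ or $r$ has zeros. By the implicit function theorem, $\phi_A$ and the optimal coupling are analytic in $(A,p,r)$ **up to the boundary of the simplices**.

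For positive $p,r$, the function $\phi_A(p,r)+H(p)+H(r)$ is minus the convex conjugate of a two-variable log partition function. Its Hessian is therefore minus the inverse covariance matrix of the state indicators, with one state of each variable omitted.

Given vertex marginals $m$, let $\mu(m)$ carry the optimal coupling on each edge. For positive $m$, this is the unique point of $\mathcal M_L$ with vertex marginals $m$ and the odds ratios of the $A_{ij}$. Put

$$\Phi(m)=\sum_i\big(\theta_i\cdot m_i+H(m_i)\big)+\sum_{ij}\phi_{A_{ij}}(m_i,m_j).$$

Every $\mu\in\mathcal M_L$ with vertex marginals $m$ satisfies

$$F(\mu;\theta)=\Phi(m)-\sum_{ij}D\big(\mu_{ij}\,\|\,\mu_{ij}(m)\big).\tag{1}$$

Thus $F(\theta)=\max\Phi$. All maximizers are interior, because $\phi_A$ is Lipschitz and $H$ has infinite slope at the boundary.

Finally, let $R_{ij}$ be $\phi_{A_{ij}}$ minus its first order Taylor polynomial at $(\bar m_i,\bar m_j)$, and define

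$$T_{\bar m}(m)=-\sum_iD(m_i\|\bar m_i)+\sum_{ij}R_{ij}(m_i,m_j).\tag{2}$$

For positive $\bar m$, this equals $\Phi(m)-\Phi(\bar m)$ with the fields that make $\bar m$ stationary. Hence $\operatorname{def}(\mu(\bar m))=\max T_{\bar m}$, and $\mu(\bar m)$ is learnable exactly when $T_{\bar m}(m)<0$ for all $m\ne\bar m$.

## 2 Tractable and Intractable Families

Fix $\Delta\ge3$ and a finite set $\Gamma$ of positive rational $q\times q$ matrices. Edges are undirected, so we take $\Gamma$ closed under transposition. A *$(\Gamma,\Delta)$-model* has degrees at most $\Delta$, interactions from $\Gamma$, and arbitrary fields, given by the rational numbers $e^{\theta_i(a)}$. The *marginals of the family* are the vectors $\mu(\bar m)$, given by the graph, the interactions and a positive rational $\bar m$.

**Definition 1.** *The family is* weak *if $(\Delta-1)\tau(A)\le1$ for all $A\in\Gamma$. It is* attractive *if the states can be ordered so that $A(a,c)A(b,d)\ge A(a,d)A(b,c)$ for all $A\in\Gamma$, $a>b$ and $c>d$.*

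**Theorem 1.** *(a) If the family is weak or attractive, then $F(\theta)$ and the defect can be computed within $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$. If it is weak, all its marginals are learnable.*

*(b) Otherwise there is $c>0$ such that it is NP-hard to approximate $F(\theta)$ within $cn$, and NP-hard to distinguish marginals of defect at least $cn$ from learnable ones.*

The second theorem concerns learning from an actual sample, with all parameters free.

**Theorem 2.** *Fix $\Delta\ge3$ and $t\in(0,1)$. Consider graphs with degrees at most $\Delta$, and binary samples whose empirical marginals are positive and satisfy $\tau(\bar\mu_{ij})\le t$ on each edge.*

*If $(\Delta-1)t\le1$, then $\bar\mu$ is learnable and $\theta^c$ maximizes the Bethe likelihood. If $(\Delta-1)t>1$, there is $c>0$ for which the following hold.*

*(a) It is NP-hard to find $\theta$ with $\ell_B(\theta;\bar\mu)\ge\max\ell_B-cn$, or to approximate $\max\ell_B$ within $cn$. This remains true when every edge has positive empirical covariance.*

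*(b) It is NP-hard to distinguish $\operatorname{def}(\bar\mu)\ge cn$ from learnability.*

*(c) Both statements hold for samples of bounded size whose exact maximum likelihood parameters can be computed within $\varepsilon$ in time polynomial in $n$ and $1/\varepsilon$.*

The mechanism behind both theorems is that the Bethe approximation has phase transitions on *finite* graphs. A block of constant size can store a bit in its phase, and arbitrarily weak links between blocks then pose a combinatorial problem. In the true model the same links are only a small perturbation.

## 3 Characterizing the Tractable Families

Sections 3.1 and 3.2 prove Theorem 1(a). Sections 3.3 to 3.5 prove Theorem 1(b).

### 3.1 Weak Interactions

**Lemma 1.** *If degrees are at most $\Delta$, every interaction has strength at most $\tau$, and $(\Delta-1)\tau\le1$, then $\Phi$ is concave and has a unique maximizer.*

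*Proof.* Under an optimal coupling, both conditional expectation operators contract oscillation by $\tau$. The nontrivial eigenvalues of their product are thus at most $\tau^2$, so the maximal correlation is at most $\tau$. For functions $f,g$ of the two variables this gives

$$\operatorname{Var}(f+g)\le(1+\tau)(\operatorname{Var}f+\operatorname{Var}g).$$

Inverting this inequality between covariance matrices shows that $\phi_A(p,r)+\frac{\tau}{1+\tau}(H(p)+H(r))$ is concave. Since $\Delta\tau/(1+\tau)\le1$, summing over edges shows that $\Phi$ is concave.

If there were two maximizers, $\Phi$ would be constant between them. By analyticity it would be constant on the whole chord through them, giving a maximizer on the boundary. $\square$

Every stationary point is therefore the unique maximizer, and convex optimization computes $F(\theta)$. This proves the weak case of Theorem 1(a) and the first assertion of Theorem 2.

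### 3.2 Attractive Interactions

A *$k$-cover* of a model replaces each vertex by $k$ copies and each edge by a perfect matching between the copies of its ends. Parameters are inherited. We use two published results.

- Vontobel [24]: $F(\theta)=\limsup_l\frac1l\log\mathbb E\,Z(\theta')$, where $\theta'$ is a uniformly random $l$-cover of $\theta$.
- Ruozzi [19]: in a binary factor graph with nonnegative log-supermodular factors, every $k$-cover $\theta'$ satisfies $Z(\theta')\le Z(\theta)^k$.

The second applies to attractive models with $q$ states. Encode the ordered states by monotone strings of $q-1$ bits, and extend the factors by zero. Together the two results give $F\le\log Z$ for attractive models.

**Lemma 2.** *If $\tilde\theta$ is a $k$-cover of an attractive model $\theta$, then $F(\tilde\theta)=kF(\theta)$.*

*Proof.* Copying marginals gives $F(\tilde\theta)\ge kF(\theta)$ for any model. Conversely, let $\theta'$ be an $l$-cover of $\theta$. The fiber product $\theta''$ of $\tilde\theta$ and $\theta'$ is an $l$-cover of $\tilde\theta$ and a $k$-cover of $\theta'$. Hence

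$$lF(\tilde\theta)\le F(\theta'')\le\log Z(\theta'')\le k\log Z(\theta').$$

This holds for every $\theta'$, so Vontobel's formula finishes the proof. $\square$

Let $\mathcal D$ be the set of distributions on $[q]$ with denominator $M$. Consider consistent distributions $\pi_i$ on $\mathcal D$ and $\pi_{ij}$ on $\mathcal D^2$, and maximize

$$\sum_i\mathbb E_{\pi_i}\big[\theta_i\cdot p+H(p)\big]+\sum_{ij}\mathbb E_{\pi_{ij}}\phi_{A_{ij}}(p,r).$$

This is a linear program of size polynomial in $n$ and $M$. Rounding a maximizer of $\Phi$ shows that its value is at least $F(\theta)-\varepsilon$, for some $M$ polynomial in the input size and $1/\varepsilon$.

For the other direction, take a rational optimum with denominator $k$. Label $k$ copies of each vertex in proportion to $\pi_i$, and match them in proportion to $\pi_{ij}$. This gives vertex marginals on a $k$-cover, so by Lemma 2 the value is at most $F(\theta)$. Applying the algorithm with the canonical fields approximates the defect. Theorem 1(a) follows.

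### 3.3 A Graph with Two Phases

For binary variables we use spins $\sigma_i=\pm1$ and interactions $e^{J\sigma_i\sigma_j}$, of strength $|\tanh J|$. We identify $m_i$ with the mean of $\sigma_i$.

Fix $t$ with $(\Delta-1)t>1$, and an integer $P$. Take a large connected $\Delta$-regular bipartite graph, and replace $P$ of its edges by paths of length three. Call the result $S$. Its $P$ new vertices on the left side are the *ports*. Let $\Phi_S$ be the function $\Phi$ on $S$ with zero fields and a uniform coupling $J$.

**Lemma 3.** *If $S$ is large enough, there is $t_c\in(0,t)$ with the following property. For $\tanh J\in(t_c,t]$, the function $\Phi_S$ has exactly two maximizers $\pm m^*$. All coordinates of $m^*$ are positive, and the Hessian there is negative definite. Moreover, $m^*\to0$ as $\tanh J\downarrow t_c$.*

The proof is in Appendix A. We will encode the following two problems in the phases of $S$. Write $|z|$ for the number of ones in $z$.

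**Lemma 4.** *There are $P$ and $\gamma>0$ such that distinguishing Yes from No is NP-hard in each problem below. The input includes a simple graph $\mathcal G$ with $N$ vertices and degrees at most $P$. All numbers come from a fixed finite set of rationals.*

*(a) The input is a polynomial $f(z)=\sum_ub_uz_u+\sum_{uv\in\mathcal G}w_{uv}z_uz_v$ on $\{0,1\}^N$.*
- *Yes: $\max f\ge\gamma N$.*
- *No: $f(z)\le-\gamma|z|$ for all $z$.*

*(b) The input is a locally consistent vector $p=(p_u,p_{uv})$ of first and second moments, with $p_{uv}>p_up_v$ on every edge.*
- *Yes: $p$ is the moment vector of a distribution on $\{0,1\}^N$.*
- *No: $p$ has $\ell_1$ distance at least $\gamma N$ from all such vectors.*

The proof is in Appendix B. Given $\mathcal G$, form the graph $S[\mathcal G]$ as follows. Take a copy of $S$, called a *block*, for each vertex of $\mathcal G$. For each edge of $\mathcal G$, add a *link* between unused ports of the two blocks. All degrees are at most $\Delta$, and $n=\Theta(N)$. No constant below depends on $\mathcal G$ or $N$.

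### 3.4 Hardness for Ising Models

Give the blocks a coupling as in Lemma 3, and let $f$ be as in Lemma 4(a). For a small constant $\delta>0$, give the link $ij$ that represents $uv$ the coupling

$$J_{ij}=\frac{\delta w_{uv}}{4m_i^*m_j^*}.$$

Fix a vertex $o$ of $S$, with coordinate vector $e_o$. By the inverse function theorem, we can choose marginals $\bar m^u=-m^*+O(\delta)$ on block $u$ such that

$$\nabla\Phi_S(\bar m^u)=-\frac{\delta b_u}{2m_o^*}\,e_o .$$

**Lemma 5.** *For every sufficiently small $\delta$ there is $c>0$ such that $\max T_{\bar m}\ge cN$ in the Yes case, and $T_{\bar m}(m)\le-c\|m-\bar m\|^2$ for all $m$ in the No case.*

*Proof.* On a link, $\phi$ equals $Jm_im_j$ plus $J^2$ times an analytic function. Therefore

$$T_{\bar m}(m)=\sum_uB_u+\sum_{\text{links}}J_{ij}(m_i-\bar m_i)(m_j-\bar m_j)+O(\delta^2\|m-\bar m\|^2),\tag{3}$$

where $B_u=\Phi_S(m^u)-\Phi_S(\bar m^u)-\nabla\Phi_S(\bar m^u)\cdot(m^u-\bar m^u)$.

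If $m^u$ is closer to $m^*$ than to $-m^*$, put $z_u=1$ and $d_u=\|m^u-m^*\|$. Otherwise put $z_u=0$ and $d_u=\|m^u-\bar m^u\|$. The function $\Phi_S$ is strongly concave near its two maximizers, and bounded away from its maximum elsewhere. Hence, for some $c_0>0$ independent of $\delta$,

$$B_u\le-c_0d_u^2+z_u\big(\delta b_u+O(\delta d_u+\delta^2)\big).$$

For $i$ in block $u$ we have $m_i-\bar m_i=2m_i^*z_u+O(d_u+\delta z_u)$. In particular $\|m-\bar m\|^2=O(|z|+\sum_ud_u^2)$.

Substitute these estimates into (3), and bound the cross terms by $\delta z_ud_v\le\delta^{3/2}z_u+\delta^{1/2}d_v^2$. Since degrees are bounded, for small $\delta$ we obtain

$$T_{\bar m}(m)\le\delta f(z)+O(\delta^{3/2})|z|-\frac{c_0}2\sum_ud_u^2 .$$

In the No case this is at most $-\frac{\gamma\delta}2|z|-\frac{c_0}2\sum_ud_u^2$, as required. In the Yes case, take $z$ maximizing $f$ and all $d_u=0$. Then (3) equals $\delta f(z)+O(\delta^2N)$. $\square$

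The next lemma, proved in Appendix C, allows us to round this construction.

**Lemma 6.** *Consider a collection of bounded degree instances in which only finitely many interactions and vertex marginals $\bar m_i$ occur. The $\bar m_i$ may have zeros. Suppose that all instances satisfy $T_{\bar m}(m)\le-c\|m-\bar m\|^2$, with the same $c>0$. Then there is $\zeta>0$ such that the following holds. If the interactions and $\bar m$ are changed by at most $\zeta$ per entry, and the new marginals $\bar m'$ are positive, then $\mu(\bar m')$ is learnable.*

### 3.5 From Ising Models to Every Remaining Family

Call an ordered pair of states $(a,b)$ *active* if rows $a$ and $b$ of some $A\in\Gamma$ are not proportional. Join $(a,b)$ to $(c,d)$ if $A(a,c)A(b,d)>A(a,d)A(b,c)$ for some $A\in\Gamma$. This defines an undirected graph on the active pairs, and reversing all pairs is an automorphism of it.

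**Lemma 7.** *If $\Gamma$ is not attractive, every active pair is connected to its reverse.*

*Proof.* Any two nonconstant functions $g,h$ on $[q]$ separate a common pair of states. Indeed, if $g(c)\ne g(d)$ but $h(c)=h(d)$, choose $e$ with $h(e)\ne h(c)$. Then one of $(c,e)$ and $(d,e)$ works. Applying this to ratios of rows shows that each active pair is connected to at least one orientation of every other.

Suppose that some pair is not connected to its reverse. Its component $\mathcal C$ then contains exactly one orientation of each active pair. Thus $A(a,c)A(b,d)\ge A(a,d)A(b,c)$ for all $A\in\Gamma$ and all $(a,b),(c,d)\in\mathcal C$. Order the states by

$$\omega(c)=\sum_{A\in\Gamma}\ \sum_{(a,b)\in\mathcal C}\log\frac{A(a,c)}{A(b,c)},$$

breaking ties arbitrarily. For $(c,d)\in\mathcal C$, every term of $\omega(c)-\omega(d)$ is nonnegative and at least one is positive. So the order agrees with $\mathcal C$. Inactive pairs give equality in Definition 1, and hence $\Gamma$ is attractive. $\square$

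*Proof of Theorem 1(b).* For now, allow each variable to be restricted to a pair of states, read as $(+1,-1)$. Any positive $2\times2$ matrix is an Ising interaction up to fields.

*Blocks.* Choose $A\in\Gamma$ and pairs $(a,b)$, $(c,d)$ attaining the largest odds ratio. Put $A$ on every edge of $S$. Restrict the left vertices to $(a,b)$ and the right vertices to $(c,d)$. This realizes the blocks with $\tanh J=t=\tau(A)>1/(\Delta-1)$.

*Links.* A walk in the graph of pairs defines a path of restricted variables with positive couplings. There is a closed walk at $(a,b)$, and by Lemma 7 there is a walk from $(a,b)$ to $(b,a)$. We take both of length at least two. Summing out the interior variables gives a positive coupling between two ports in the first case, and a negative coupling in the second. As the field on one interior variable grows, this coupling tends continuously to zero. So every sufficiently small nonzero coupling is realized by a path of bounded length.

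Replacing links by these paths preserves Lemma 5. To see this, fix the interior fields of a path from $i$ to $j$. Let $W$ be its weight function, and let $A'$ be the sum of $W$ over the interior variables. Let $\nu$ be the Markov chain with the given edge marginals. The terms of $F(\mu;\theta)$ belonging to the edges and interior vertices of the path add up to

$$\mathbb E_\nu\log W+H(\nu)-H(m_i)-H(m_j)=\phi_{A'}(m_i,m_j)-D(\nu\|\nu^*).$$

Here $\nu^*$ draws the ends from the optimal coupling for $A'$, and then draws the interior in proportion to $W$. It is a Markov chain, and it is Lipschitz in $(m_i,m_j)$. Extend $\bar m$ to the interior by the marginals of $\nu^*$ at $(\bar m_i,\bar m_j)$. Then $\max T_{\bar m}$ is unchanged. By Pinsker's inequality, the quadratic bound persists with a smaller constant.

*Removing the restrictions.* Regard each $\bar m_i$ as a distribution on $[q]$ with zeros. By (2), $T_{\bar m}=-\infty$ outside the allowed states, so both bounds hold for all $m$. Only finitely many different $\bar m_i$ occur. Replace each by a fixed nearby positive rational distribution.

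In the No case the result is learnable, by Lemma 6. In the Yes case each term of (2) changes arbitrarily little at the old maximizer, so the defect is still $\Omega(N)$. Finally, approximating $F$ at the suitably rounded canonical fields approximates the defect. So approximating $F$ is NP-hard as well. $\square$

### 3.6 Factors of Higher Order

**Corollary 1.** *Let $\Gamma$ be a finite set of positive rational functions on $[q]$, of any arities. Consider factor graphs over $\Gamma$ with arbitrary degrees and fields. Unless P = NP, their Bethe log partition function can be computed within $\varepsilon$, in time polynomial in the input size and $1/\varepsilon$, if and only if one ordering of the states makes all of $\Gamma$ log-supermodular.*

*Proof.* If there is such an ordering, the argument of Section 3.2 applies, with a distribution on $\mathcal D^k$ for each factor of arity $k$. The local terms are values of concave programs of fixed size. Rounding to $\mathcal D$ changes each by $O(M^{-1}\log M)$.

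Otherwise, let $\Gamma'$ consist of the matrices obtained by fixing all but two arguments of a function in $\Gamma$. A positive function on a product of chains is log-supermodular exactly when all these restrictions are. So $\Gamma'$ is not attractive, and for large $\Delta$ it is not weak. Implement each matrix by a factor whose other arguments are private variables with large fields. Summing out private variables is exact for the Bethe approximation. Up to known scalars, it gives matrices arbitrarily close to those of $\Gamma'$, so the linear gap of Theorem 1(b) survives. $\square$

## 4 Maximizing the Bethe Likelihood

We now prove Theorem 2 for $(\Delta-1)t>1$. We use minimal coordinates: $\mu$ lists the moments $\mathbb E\sigma_i$ and $\mathbb E\sigma_i\sigma_j$, and $\theta$ lists the fields and couplings.

On $S[\mathcal G]$, let $\mu^\circ$ have all means zero, second moments $t_c$ on block edges, and second moments zero on links.

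**Lemma 8.** *There is $\rho>0$, depending only on $S$ and $t_c$, such that the following holds. Suppose that $\|\bar\mu-\mu^\circ\|_\infty\le\rho$ and that the entries of $\bar\mu$ come from a fixed finite set of rationals. Then a sample of bounded size with marginals $\bar\mu$ can be constructed in polynomial time. Its exact maximum likelihood parameters can be computed within $\varepsilon$ in time polynomial in $n$ and $1/\varepsilon$.*

The proof is in Appendix D. Both constructions below satisfy its hypothesis, which gives part (c).

*Proof of Theorem 2(b).* In Section 3.4, choose $\tanh J$ close to $t_c$ and then choose $\delta$ small. By Lemma 3, $\mu(\bar m)$ is within $\rho/2$ of $\mu^\circ$, and all its strengths are less than $t$. Round its finitely many distinct entries to rationals. This slightly changes the interactions and the vertex marginals. Lemma 6 preserves the No case, and continuity preserves the Yes case. $\square$

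*Proof of Theorem 2(a).* Let $p$ be as in Lemma 4(b). Let $\theta^0$ have zero fields, coupling $J$ on block edges, and coupling zero on links. Its Bethe maximizers are the vectors $\mu^z$, for $z\in\{0,1\}^N$, in which block $u$ has means $(2z_u-1)m^*$ and each link carries a product distribution.

The vector $\mu^z$ is an affine function of the moments $(z_u,z_uz_v)$. Let $\mu^p$ be the value of this function at $p$. Its covariance on the link $ij$ representing $uv$ is $4m_i^*m_j^*(p_{uv}-p_up_v)>0$. Fix $\tanh J$ close enough to $t_c$ that $\mu^p$ is within $\rho/2$ of $\mu^\circ$, all its edge covariances are positive, and all its strengths are less than $t$.

The data $\bar\mu$ is a rational rounding of $\mu^p$. We take it fine enough to keep these properties and to have $\|\bar\mu-\mu^p\|_\infty\le r/2$. The constant $r$ will be chosen last. Write $\ell(\theta)=\ell_B(\theta;\bar\mu)$.

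*Yes case.* Each $\mu^z$ is a stationary point bounded away from the boundary of $\mathcal M_L$. For any $\eta$, evaluating at $\mu^z+r\operatorname{sign}(\eta)$ gives

$$F(\theta^0+\eta)\ge F(\theta^0)+\eta\cdot\mu^z+r\|\eta\|_1-Cr^2N,$$

with $C$ independent of small $r$. Since $\mu^p$ is an average of the $\mu^z$, it follows that

$$\ell(\theta^0+\eta)\le\ell(\theta^0)-\tfrac r2\|\eta\|_1+Cr^2N.\tag{4}$$

*No case.* The moments $p_u,p_{uv}$ can be recovered from the port and link moments by local affine maps with bounded coefficients. So $\mu^p$ has $\ell_1$ distance at least $\gamma'N$ from the convex hull of the $\mu^z$, for a constant $\gamma'>0$. By duality there is $\eta$ with $\|\eta\|_\infty\le1$ and $\eta\cdot\mu^z\le\eta\cdot\mu^p-\gamma'N$ for all $z$.

Lemma 3, identity (1), Pinsker's inequality and the Lipschitz continuity of $\mu(m)$ give

$$F(\mu;\theta^0)\le F(\theta^0)-c_1\min_z\|\mu-\mu^z\|^2$$

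for a constant $c_1>0$. Hence $F(\theta^0+\delta\eta)\le F(\theta^0)+\delta\max_z\eta\cdot\mu^z+O(\delta^2N)$. Fixing a small $\delta$, we obtain a constant $c_2>0$ such that, for all small $r$,

$$\max\ell\ge\ell(\theta^0+\delta\eta)\ge\ell(\theta^0)+c_2N.\tag{5}$$

The number $\ell(\theta^0)$ is easy to approximate, because $F(\theta^0)=N\max\Phi_S$. So for small $r$, (4) and (5) show that approximating $\max\ell$ is NP-hard.

Now suppose that we are given $\theta$ with $\ell(\theta)\ge\max\ell-r^2N$. In the Yes case, (4) gives $\|\theta-\theta^0\|_1\le2(C+1)rN$. In the No case, (5) gives $\|\theta-\theta^0\|_1\ge(c_2-r^2)N/2$, because $\ell$ is $2$-Lipschitz in the $\ell_1$ norm. For small $r$ these ranges are separated, so $\theta$ decides the instance. $\square$

## 5 Related Work

Unlearnable marginals were discovered in [5, 17]. Both papers use a Hessian test, and the computation that starts our phase transition is the unbiased case of [5, Lemma 3]. The rest of Lemma 3 uses familiar monotonicity and concavity arguments for ferromagnets; see [3, 9].

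The tractable side of Theorem 1 builds on earlier algorithms. The strict inequality $(\Delta-1)\tau<1$ is known to imply convergence of BP [8, 14]. The connection between correlations and the Bethe Hessian is developed in [25]. Discretization and supermodularity of $\Phi$ for binary variables appear in [11, 26], and Weller and Jebara [26] obtain an approximation scheme for attractive binary models. Our linear program is the basic relaxation of valued constraint satisfaction [23], applied to discretized marginals.

Less was known about hardness. Shin [20] computes approximate *stationary* points in sparse binary models. A remark in [26] suggests PPAD or PLS hardness of the global problem by reference to general fixed point computation. We know of no earlier proof of NP-hardness for Bethe inference, learnability or Bethe maximum likelihood.

Storing bits in phases comes from the hardness proofs for the true partition function [4, 21, 22]. There the gadgets are large and strongly enough connected for the true model to be hard, whereas ours keep it easy. The graph on pairs of states is adapted from Kolmogorov and Živný [10], and a classification of approximate counting with free fields is given in [2]. Recognizing valid moments [18] and exact estimation from moments [1, 13] are known to be hard in general. Theorem 2(c) shows that the hardness of Bethe learning is not inherited from these problems on the same data.

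## 6 Illustrating the Classification

A family is weak exactly when all its odds ratios are at most $(\Delta/(\Delta-2))^2$. For example, on graphs of degree at most four, all data with odds ratios at most $4$ are learnable. If the bound $4$ is raised by any fixed amount, Bethe learning becomes NP-hard.

The table shows what Theorem 1 gives for some common interactions, with free fields and assuming P ≠ NP.

| Interaction $\theta_{ij}(a,b)$ | Bethe inference is tractable |
|---|---|
| Ising, $Jab$ with $J\ge0$ | always |
| Ising, $Jab$ with $J<0$ | iff $e^{2\lvert J\rvert}\le\Delta/(\Delta-2)$ |
| Potts, $\beta\mathbf 1[a=b]$ with $q\ge3$ and either sign of $\beta$ | iff $e^{\lvert\beta\rvert}\le\Delta/(\Delta-2)$ |
| $-g(a-b)$ with $g$ convex | always |

## 7 Discussion

For positive pairwise families, weakness and attractiveness are the only sources of tractability of the Bethe approximation. Outside these cases, every polynomial time outer bound on the learnable set accepts marginals of linear defect, unless P = NP. No system of short certificates covers all learnable marginals, unless NP = coNP.

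Attractive data make the defect computable, but they do not make learning tractable, since the optimal couplings need not be attractive. Also, $-\max_\theta\ell_B$ is the concave envelope of the Bethe entropy. Theorem 2 therefore shows that this tightest convexification cannot be evaluated efficiently, even within a small constant per variable.

These are worst case results. They leave open interactions with zeros, families without free fields, and the exact degree threshold for factors of higher order. In the attractive case we approximate the defect, but do not decide exact learnability.

## A Proof of Lemma 3

Write $\mu_{ij}(m)\propto\exp(J\sigma_i\sigma_j+x_{ij}\sigma_i+x_{ji}\sigma_j)$, and let $\psi(x)=\operatorname{artanh}(\tanh J\tanh x)$. For every neighbor $j$ of $i$,

$$\operatorname{artanh}m_i=x_{ij}+\psi(x_{ji}),\qquad \partial_i\Phi_S=\sum_{k\sim i,\ k\ne j}\psi(x_{ki})-x_{ij}.\tag{6}$$

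The sum is nonempty, since all degrees are at least two. The functions $\psi(x)$ and $x-\psi(x)$ are odd and strictly increasing, and $\psi$ is strictly concave on $[0,\infty)$.

*Signs.* The inverse covariance formula gives $\partial_1\partial_2\phi>0$, and spin reversal gives $\phi(x,y)=\phi(-x,-y)$. Hence $\partial_1\phi(0,y)>0$ for $y>0$. Since $S$ is connected, a nonnegative stationary point is either zero or positive in every coordinate.

The same two facts give $\phi(|x|,|y|)\ge\phi(x,y)$, with strict inequality when $xy<0$. So if $m$ is a maximizer, then so is its coordinatewise absolute value, and no edge has ends of opposite signs. Thus every maximizer is zero, positive or negative.

*Positive stationary points.* Let $m>0$ be stationary. If $x_{ij}\le0$, the first identity in (6) gives $x_{ji}>0$ and then $m_i<m_j$. Choose such a directed edge with $m_i$ minimal. Stationarity gives a neighbor $k$ with $x_{ki}\le0$. Then $m_k<m_i$, a contradiction. Hence all $x_{ij}$ are positive.

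Let $x'$ come from another positive stationary point, and suppose that $\alpha=\max x'_{ij}/x_{ij}>1$. Then $x'_{ij}\le\sum_k\psi(\alpha x_{ki})<\alpha x_{ij}$ on every directed edge, which is impossible. By symmetry $x'=x$, so the positive stationary point is unique.

Let $v$ be in the kernel of its Hessian. Differentiating (6) along $v$ gives $\dot x_{ij}=\sum_k\psi'(x_{ki})\dot x_{ki}$. Strict concavity gives $\sum_k\psi'(x_{ki})x_{ki}<x_{ij}$. Considering the largest ratio $|\dot x_{ij}|/x_{ij}$ shows that $\dot x=0$, and so $v=0$. Thus the Hessian is nonsingular.

*Existence.* At $\tanh J=t$, the second derivative of $\Phi_S$ at zero along the all-ones vector is

$$-|V(S)|+\frac{2t}{1+t}|E(S)|.$$

The average degree of $S$ tends to $\Delta$ as $S$ grows, and $\Delta t>1+t$. So this is positive for large $S$, and a positive maximizer exists.

By the implicit function theorem, the values of $\tanh J$ that admit a positive stationary point form an open set, on which this point $m^*$ varies smoothly. Let $t_c$ be the left endpoint of the component containing $t$. Lemma 1 gives $t_c>0$. As $\tanh J\downarrow t_c$, every limit point of $m^*$ is a nonnegative stationary point that is not positive. Hence $m^*\to0$.

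Along this branch,

$$\frac d{dJ}\big(\Phi_S(m^*)-\Phi_S(0)\big)=\sum_{ij}\big(\mathbb E_{\mu_{ij}(m^*)}\sigma_i\sigma_j-\tanh J\big)>0,$$

because all $x_{ij}$ are positive. So zero is not a maximizer for any $\tanh J\in(t_c,t]$. The maximizers are therefore $\pm m^*$, and their nonsingular Hessian is negative definite. $\square$

## B Proof of Lemma 4

Petrank [16] showed that it is NP-hard to distinguish 3-colorable graphs of bounded degree from those in which every 3-coloring leaves a constant fraction of the edges monochromatic. Take the Cartesian product of such a graph with a triangle. This preserves 3-colorability, and the independent sets of the product are the proper partial colorings.

So, for some rational $\gamma_0>0$, it is NP-hard to distinguish two cases for a bounded degree graph $Y$ on $k$ vertices. Either $Y$ is 3-colorable (Yes), or its independence number $\alpha(Y)$ is at most $(\frac13-\gamma_0)k$ (No).

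For $y\in\{0,1\}^k$ put $\Psi(y)=|y|-\sum_{uv\in Y}y_uy_v$, so that $\max\Psi=\alpha(Y)$. As in [15], we enforce agreement with a bounded degree expander $X$ on the same vertices. Fix an integer $K$ such that $K$ times the size of any cut of $X$ is at least four times the size of its smaller side.

*(a)* Let $\beta=\frac13-\frac{\gamma_0}2$. On the $2k$ bits $(y,U)$ define

$$f=\Psi(y)-2\sum_vy_v(1-U_v)-\beta|U|-K\sum_{uv\in X}(U_u-U_v)^2 .$$

In the Yes case, $U=\mathbf 1$ and a largest color class give $f\ge\gamma_0k/2$.

Consider the No case. If $|U|\le k/2$, then $f\le-|y|+2|U|-4|U|\le-|y|-|U|$. If $|U|>k/2$, then $f\le\alpha(Y)-\beta k\le-\gamma_0k/2$. So $\gamma=\gamma_0/4$ works.

*(b)* Use $3k$ bits $y_v,L_v,U_v$. The graph $\mathcal G$ has a copy of $Y$ on $y$, copies of $X$ on $L$ and on $U$, and the edges $y_vL_v$ and $y_vU_v$. Let $p$ be the average of three locally consistent moment vectors:

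- all bits are zero;
- all bits are one;
- $L=\mathbf 0$, $U=\mathbf 1$, $\mathbb Ey_v=\frac13$, and $\mathbb Ey_uy_v=0$ on the edges of $Y$.

The means of $y,L,U$ are $\frac49,\frac13,\frac23$. The second moments on edges of types $yy,yL,yU,LL,UU$ are $\frac13,\frac13,\frac49,\frac13,\frac23$. All covariances are therefore positive. In the Yes case, a uniformly random color class realizes the third vector, so $p$ is realizable.

Conversely, suppose that some distribution has moments within $\varepsilon k$ of $p$. Consider the constraints $L_v\le y_v\le U_v$, together with $L_u=L_v$ and $U_u=U_v$ on the edges of $X$. The expected number of violations is $O(\varepsilon k)$.

Any configuration can be repaired with a number of changes proportional to its number of violations. First round $L$ and $U$ to their majority values, using expansion. If now $L\le U$, clip $y$ between them. Otherwise every $v$ has a violation, and we can afford to set all bits to zero.

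The repaired distribution has moments within $O(\varepsilon k)$ of $p$. So each of the three possible values of $(L,U)$ has probability $\frac13+O(\varepsilon)$, and

$$\mathbb E\Psi\le\tfrac13\Psi(\mathbf 1)+\tfrac13\alpha(Y)+O(\varepsilon k).$$

The moments $p$ give $\Psi$ the value $\frac13\Psi(\mathbf 1)+\frac k9$. Hence $\alpha(Y)\ge k/3-O(\varepsilon k)$. In the No case this bounds $\varepsilon$ below by a constant. $\square$

## C Proof of Lemma 6

Let $p$ be a distribution with support $L$, and let $\eta,C>0$. We claim that the following holds for all positive $p'$ sufficiently close to $p$. For every distribution $r'$ there is a distribution $r$ supported on $L$ such that, with $d=r-p$ and $d'=r'-p'$,

$$D(r\|p)+C\|d-d'\|^2\le D(r'\|p')+\eta\|d'\|^2.\tag{7}$$

If not, take counterexamples with $p'\to p$ and $r'\to r_\infty$. There are three cases.

If $r_\infty$ is not supported on $L$, the right side diverges, and $r=p$ eventually works.

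If $r_\infty\ne p$ is supported on $L$, then $r=r_\infty$ eventually works. Indeed $d-d'\to0$, the function $D$ is lower semicontinuous, and $\eta\|d'\|^2$ stays bounded away from zero.

If $r_\infty=p$, obtain $d$ from $d'$ by moving all entries outside $L$ onto one fixed state of $L$. Let $e$ be the norm of those entries, and put $Q=\sum_{a\in L}(d'_a)^2/2p_a$. The left side of (7) is at most $Q+o(\|d'\|^2)+O(e\|d'\|)$. On the other hand,

$$D(r'\|p')\ge\sum_a\frac{(d'_a)^2}{2\max(p'_a,r'_a)}\ge Q-o(\|d'\|^2)+\Lambda e^2,$$

where $\Lambda\to\infty$. So (7) eventually holds here too, which proves the claim.

Now take any $m'$ and apply the claim at each vertex to obtain $m$. Put $d=m-\bar m$ and $d'=m'-\bar m'$. Each $R_{ij}$ is an integral of the Hessian of $\phi$ along a segment, and this Hessian is Lipschitz in all its arguments. Since degrees are bounded, the old and new sums of the $R_{ij}$ differ by

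$$O\big(\zeta\|d'\|^2+\|d-d'\|(\|d\|+\|d'\|)\big),$$

with a constant independent of $\eta$ and $C$. By (2) and (7), the perturbed function $T'$ satisfies

$$T'_{\bar m'}(m')\le-c\|d\|^2-C\|d-d'\|^2+\big(\eta+O(\zeta)\big)\|d'\|^2+O\big(\|d-d'\|(\|d\|+\|d'\|)\big).$$

Choose $C$ large and $\eta$ small, and then $\zeta$ small. The right side is then at most $-\frac c4\|d'\|^2$. $\square$

## D Proof of Lemma 8

*The sample.* On one block, let $\pi$ set all spins to a common fair sign with probability $s$, and draw them uniformly otherwise. Choose $s$ rational and within $\rho$ of $t_c$. Let $\chi$ range over the vertex and edge statistics of block $u$, and put

$$\pi_u=\pi+2^{-|V(S)|}\sum_\chi(\bar\mu_\chi-\mathbb E_\pi\chi)\,\chi .$$

By orthogonality, $\pi_u$ has the required moments. For small $\rho$, its probabilities are bounded below by a constant.

Partition the edges of $\mathcal G$ into $K=2P^2$ induced matchings, and properly color its vertices with $P+1$ colors. Choose one matching uniformly at random. Suppose that its edge $uv$ is represented by a link $ij$ with required covariance $\kappa_{ij}$. Draw the two blocks from

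$$\pi_u\otimes\pi_v+K\kappa_{ij}\,4^{-|V(S)|}\sigma_i\sigma_j .$$

This is a distribution for small $\rho$, since $\kappa_{ij}=O(\rho)$. Use one common random seed for all edges of the matching. Draw every other block $u$ from $\pi_u$, using one independent seed for each color.

Each block has law $\pi_u$. The ends of a link outside the matching use different seeds, so they are independent. Averaging over the matchings gives covariance $\kappa_{ij}$ on every link. All probabilities used have a bounded common denominator $M$, so the seeds can be uniform on $[M]$. Listing all $KM^{P+2}$ outcomes gives the sample.

*Exact maximum likelihood.* With $s=t_c$, the distribution $\pi$ has full support. So there are finite parameters $\theta^\circ$, zero on links, whose true moments are $\mu^\circ$. The blocks are independent under $\theta^\circ$, and

$$Z(\theta)/Z(\theta^\circ)=\mathbb E_{\theta^\circ}\prod_\chi\Big(1+\big(e^{(\theta_\chi-\theta^\circ_\chi)\chi}-1\big)\Big).$$

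Each factor involves at most two blocks, and each block meets boundedly many factors. Expanding the product gives a polymer model on connected sets of factors. For complex $\theta$ with $\|\theta-\theta^\circ\|_\infty\le R$, a polymer of size $l$ has weight at most $(e^R-1)^l$ in absolute value.

For a small constant $R$, the Kotecký–Preiss criterion [12] gives a cluster expansion that converges exponentially, uniformly in $n$. The true moments $\mu^\theta=\nabla\log Z(\theta)$ are therefore holomorphic and uniformly bounded on the polydisc of radius $R/2$. Truncating the expansion computes them within $\varepsilon$ in time polynomial in $n$ and $1/\varepsilon$ [6]. By Cauchy's estimates, their Jacobian is uniformly Lipschitz on a smaller polydisc, in the $\ell_\infty$ operator norm.

At $\theta^\circ$ this Jacobian is the covariance matrix $\Sigma$ of the statistics. Since all means vanish and $\mathcal G$ is simple, each link statistic is uncorrelated with every other statistic. So $\Sigma$ is block diagonal, with one fixed positive definite matrix for each block and the entry $1$ for each link. Its inverse is uniformly bounded.

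For small $\rho$, the map $\theta\mapsto\theta+\Sigma^{-1}(\bar\mu-\mu^\theta)$ is thus a contraction of a small $\ell_\infty$ ball around $\theta^\circ$ into itself. This remains true after the fixed constants are rounded to rationals. The fixed point matches moments, so it maximizes the exact likelihood. It is reached within $\varepsilon$ after $O(\log(n/\varepsilon))$ approximate iterations. $\square$
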